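\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Gl}{\underline{\Gamma}}
\newcommand{\Gu}{\overline{\Gamma}}
\newcommand{\Gn}{\Gamma_{\mathrm{nc}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{EV Charging in Smart Grids: The Cost of Self-Enforcing Cooperation with Private Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

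\begin{abstract}
We ask how close an approximate Nash equilibrium can come to the social optimum in the sticky-price charging model of Bo, Liu and Wang, for identical vehicles, control weight $c>2$ and non-degenerate data. Vehicles may observe and punish one another's charging, but each battery level is private and has volatility $\sigma$. We first prove that, for every $\sigma>0$, the Nash error and the social loss cannot both vanish as the population grows. Among asymptotically optimal profiles, the known cooperative strategies already have the least limiting Nash error. We then show that the least limiting loss of profiles with vanishing Nash error is $(\Lambda+o(1))\sigma^2$ as $\sigma\to0$, with an explicit constant $\Lambda$. In the matching construction each vehicle observes only its own battery and the exact price. Finally, as $\sigma\to\infty$, this least loss tends to the loss of the mean field equilibrium.
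\end{abstract}

\section{Introduction}
A large fleet of electric vehicles (EVs) moves the price of electricity, so coordinated charging can lower the average bill. If nobody can impose a schedule or collect a tax, the coordination must be self-enforcing: no owner should gain by abandoning it. Owners can watch the market and retaliate. However, an owner who charges at an unusual time may have a good reason, which the others cannot check.

Mean field games (MFGs), introduced by \citet{HMC} and \citet{LL}, are the standard tool for such populations. \citet{BLW} apply them to $N$ vehicles facing a sticky price. They construct one profile that is an $\epsilon_N$-Nash equilibrium and another that is $\epsilon_N$-socially optimal, with $\epsilon_N=O(N^{-1/2})$, and they point out that the second need not be an approximate equilibrium. We ask how far these two results can be merged. Their model gives some reason for hope. The noise enters the batteries but not the price equation, so the price reveals the total charging rate exactly, and even a single vehicle can be monitored.

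Much of the literature on threats in large games reaches one of two conclusions. When noise hides individual actions, threats lose their force. This is the case in the repeated games of \citet{Green}, \citet{FLP} and, when information per player is scarce, \citet{SW}. It is also the case in finite-horizon MFGs with observed states and non-degenerate noise \citep{Lacker}. When deviations can be detected, folk theorems hold instead \citep{BCR}, and \citet{CR20} sustain the social optimum of an ergodic MFG in this way. The inefficiency of the mean field equilibrium itself is studied by \citet{CR19}, and its correction by modified costs by \citet{CDDL}.

Our problem has visible actions and hidden states, and its closest relatives come from economic theory. \citet{MP} and \citet{AS} show that few agents can be pivotal in a large population. \citet{ABS} show that private costs can make optimal collusion rigid. \citet{Frankel} and \citet{Kleiner} give conditions under which a linear budget is the best way to delegate several decisions to one informed agent. We borrow the ideas of small influence and of a budget from these works, and the use of a misreported noise path from dynamic mechanism design \citep{Williams,PST}. In our game there is no principal to impose a budget, the information arrives over time, and the only sanction is the common price.

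Our contributions are the following. They concern identical vehicles under Assumptions $(H_1)$ and $(H_2)$ below. First, for every $\sigma>0$, an asymptotically optimal profile has limiting Nash error at least an explicit constant $\epsilon_*>0$, which does not depend on $\sigma$. This holds even if all charging rates are public, and the cooperative strategies of \citet{BLW} attain the bound. Second, the least social loss compatible with a vanishing Nash error is zero for $\sigma=0$, is positive for every $\sigma>0$, and tends to the loss of the mean field equilibrium as $\sigma\to\infty$. Third, we find its small-noise asymptotics $\Lambda\sigma^2$, with matching lower and upper constants. For small positive noise, threats therefore recover most of the cooperative saving, but never all of it. We know of no earlier sharp result of this kind for a mean field system.

Section 2 gives the model and the main theorems. Section 3 proves the lower bounds, Section 4 constructs the matching equilibria, and Section 5 concludes. Auxiliary proofs are in the appendices.

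\section{The Model and the Self-Enforcing Strategies}
Let $W^1,\dots,W^N$ be independent Brownian motions for a filtration $\mathbb F=(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. For functions on $[0,T]$, we write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the inner product and norm of $L^2[0,T]$, and $(If)(t)=\int_0^tf$. For processes, $\|v\|^2=\E|v|^2$. Let $\mathcal A$ be the set of progressively measurable $v$ with $\|v\|<\infty$, and let $\av$ denote the average over $i=1,\dots,N$.

We use the model of \citet{BLW} with a common initial level and volatility. Agent $i$ charges at rate $v^i\in\mathcal A$, and
\[
dX^i_t=v^i_t\,dt+\sigma\,dW^i_t,\quad X^i_0=x_0,\qquad
dP_t=\alpha(\beta-Q_t-P_t)\,dt,\quad P_0=p_0,\qquad Q=\av v^i .
\]
Its cost is $J_i=\E\,\cost(v^i,W^i;P)$, where
\[
\cost(v,w;p)=\int_0^T\Big(\frac\eta2(X_t-\kappa)^2+\frac c2v_t^2+p_tv_t\Big)dt+\frac\gamma2(X_T-\zeta)^2,\qquad X=x_0+Iv+\sigma w .
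\]
The social cost is $J_{soc}=\av J_i$. Here $\alpha,\beta,\eta>0$ and $\gamma,\sigma\ge0$. The price is $P=p^0-KQ$, with
\[
p^0(t)=\beta+(p_0-\beta)e^{-\alpha t},\qquad (Kf)(t)=\alpha\int_0^te^{-\alpha(t-s)}f(s)\,ds .
\]
The following two assumptions are in force throughout.

\medskip\noindent\textbf{Assumption} $\boldsymbol{(H_1)}$: $c>2$.

\smallskip\noindent\textbf{Assumption} $\boldsymbol{(H_2)}$: $g(t):=p^0(t)+\eta(T-t)(x_0-\kappa)+\gamma(x_0-\zeta)$ is not identically zero.

\medskip
The first is weaker than the condition $(c-2)\eta>\alpha^2$ that \citet{BLW} use for the cooperative game. The second fails only when $x_0=\kappa$ and $p_0=\beta=\gamma(\zeta-\kappa)$, in which case their two profiles coincide.

We now let the agents react to one another. Agent $i$ knows its own noise $W^i$, which for $\sigma>0$ amounts to knowing its battery level. It may also receive an $\mathcal F_0$-measurable signal $U^i$, and these signals may be correlated.

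\begin{definition}
A strategy of agent $i$ is a Borel map $\Phi^i(U^i,W^i,\boldsymbol v)\in L^2[0,T]$, where $\boldsymbol v=(v^1,\dots,v^N)$, together with a finite partition of $[0,T]$. For $t$ in a cell $(r,r']$ of the partition, the restriction of $\Phi^i$ to $[0,t]$ must depend only on $U^i$, $W^i|_{[0,t]}$ and $\boldsymbol v|_{[0,r]}$. The strategy is price-based if it depends only on $W^i$ and $Q$.
\end{definition}

Observing $Q=\beta-P-P'/\alpha$ is the same as observing $P$. The partitions may be arbitrarily fine and serve only to define the outcome. Indeed, by induction along their common refinement, the equations $v^i=\Phi^i(U^i,W^i,\boldsymbol v)$ have a unique solution, which is a non-anticipating Borel function of the signals and noises. A profile is \emph{admissible} if this solution lies in $\mathcal A^N$.

\begin{definition}
The Nash error $\epsilon_N$ of an admissible profile is the supremum of the cost reductions that one agent can obtain by switching to a process in $\mathcal A$, while the others keep their strategies and the outcome stays in $\mathcal A^N$. The loss of the profile is $G_N=J_{soc}-\inf_{\mathcal A^N}J_{soc}$. A sequence of admissible profiles is self-enforcing if $\epsilon_N\to0$.
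\end{definition}

We study the two quantities
\[
\Gl(\sigma)=\inf_{\text{self-enforcing}}\ \liminf_{N\to\infty}G_N,\qquad
\Gu(\sigma)=\inf_{\substack{\text{self-enforcing,}\\ \text{price-based}}}\ \limsup_{N\to\infty}G_N .
\]

To state the results, let $k'=k^2-\eta/c$ with $k(T)=\gamma/c$, and set
\[
Sf=f+k\,If,\qquad M=cS^*S,\qquad \mathcal Q(f)=\tfrac12\ip{f}{Mf}-\ip{Kf}{f}.
\]
The cooperative and non-cooperative mean rates $\bar q$ and $\bar Q$ are defined by
\begin{equation}\label{means}
(M-K-K^*)\bar q=-g,\qquad (M-K)\bar Q=-g .
\end{equation}
Put $\bar p=p^0-K\bar q$ and $\ell=K^*\bar q$. The function $\ell$ is the benefit that one more unit of charging brings to the other agents. Define $b$ by $cS^*b=\ell$, and let
\[
A(t)=\int_t^Tkb\,ds,\qquad B(t)=\int_t^Tb^2\,ds .
\]
Our three constants are
\begin{equation}\label{constants}
\epsilon_*=\frac c2|b|^2,\qquad \Lambda=\frac c2\int_0^T\frac{A(t)^2}{B(t)}\,dt,\qquad \Gn=\mathcal Q(\bar Q-\bar q).
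\end{equation}
They are positive and do not depend on $\sigma$. Lemma \ref{open} identifies $\Gn$ as the limiting loss of the non-cooperative strategies of \citet{BLW}.

\begin{theorem}\label{mainA}
Assume $(H_1)$, $(H_2)$ and $\sigma>0$. Every sequence of admissible profiles with $G_N\to0$ satisfies $\liminf_N\epsilon_N\ge\epsilon_*$. For the cooperative strategies of \citet{BLW}, $G_N\to0$ and $\epsilon_N\to\epsilon_*$.
\end{theorem}

\begin{theorem}\label{mainB}
Assume $(H_1)$ and $(H_2)$.
\begin{enumerate}[label=(\roman*)]
\item $\Gl(0)=\Gu(0)=0$, and $0<\Gl(\sigma)\le\Gu(\sigma)\le\Gn$ for every $\sigma>0$.
\item Both $\Gl(\sigma)/\sigma^2$ and $\Gu(\sigma)/\sigma^2$ tend to $\Lambda$ as $\sigma\downarrow0$.
\item Both $\Gl(\sigma)$ and $\Gu(\sigma)$ tend to $\Gn$ as $\sigma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \citet{BLW}, a deviating agent may use all the information in $\mathbb F$. Our equilibria withstand these deviations. The lower bounds use only deviations in which an agent feeds a modified version of its own noise into its own strategy. They therefore remain true if a deviator is restricted to the information that its strategy already uses.
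\end{remark}

We close this section with three lemmas. All lemmas are proved in Appendix \ref{appA}.

\begin{lemma}\label{ops}
The function $k$ exists on $[0,T]$ and is positive on $[0,T)$, and
\[
\ip{f}{Mf}=c|f|^2+\eta|If|^2+\gamma(If)(T)^2,\qquad |Kf|\le|f|\le|Sf| .
\]
The inverse $S^{-1}$ is causal and bounded on $L^2$ and on $L^\infty$. The set $\{k\,Ih:h\in C^1[0,T]\}$ is dense in $L^2$. The form $\mathcal Q$ is coercive, and the equations \eqref{means} have unique solutions. The functions $\bar q$ and $b$ are continuous, and neither vanishes identically on an interval $[t,T]$ with $t<T$. The constants \eqref{constants} are finite and positive.
\end{lemma}

For an outcome in $\mathcal A^N$, define
\[
\check v^i=\bar q-\sigma S^{-1}(kW^i),\qquad e^i=S(v^i-\check v^i)=S(v^i-\bar q)+\sigma kW^i,
\]
and put $\bar e=\av e^i$, $D=Q-\bar q$ and $E_N^2=\av\|e^i\|^2$.

\begin{lemma}\label{squares}
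There is a constant $J^*$, independent of $N$, such that for every $v^i\in\mathcal A$ and every process $p$ with $\|p\|<\infty$,
\begin{equation}\label{identity}
\E\,\cost(v^i,W^i;p)=J^*+\E\Big[\frac c2|e^i|^2+c\ip{b}{e^i}+\ip{p-\bar p}{v^i}\Big].
\end{equation}
Moreover,
\begin{equation}\label{loss}
G_N=\frac c2E_N^2-\E\ip{KD}{D}+O(1/N).
\end{equation}
If $G_N$ is bounded along a sequence of outcomes, then so is $E_N$, and $\|D\|\le E_N+o(1)$. In that case,
\begin{equation}\label{coercive}
G_N=\frac c2\av\|e^i-\bar e\|^2+\E\,\mathcal Q(D)+o(1),\qquad G_N\ge\frac{c-2}{2}E_N^2-o(1).
\end{equation}
\end{lemma}

\begin{lemma}\label{open}
For $z\in L^2[0,T]$, the profile $v^i=\check v^i+z$ satisfies $G_N\to\mathcal Q(z)$ and $\epsilon_N\to\frac12\ip{r}{M^{-1}r}$, where $r=(M-K)z+\ell$. The choice $z=0$ gives the cooperative strategies of \citet{BLW}, with $\epsilon_N\to\epsilon_*$. The choice $z=\bar Q-\bar q$ gives their non-cooperative strategies, and it is the only choice with $r=0$.
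\end{lemma}

In particular, $\Gl(\sigma)\le\Gu(\sigma)\le\Gn$ for all $\sigma\ge0$.

\section{The Lower Bounds}
In this section $\sigma>0$. The argument has three steps.
\begin{enumerate}
\item An agent behaves as if its battery had a drift. By Girsanov's theorem, the reaction of all other agents, however complicated, is then described by a change of measure.
\item The scores of these changes of measure are independent across agents. On average, they are therefore almost uncorrelated with the common price.
\item Hence the deviation must be deterred by distorting the agent's own charging. We bound the cost of this distortion from below.
\end{enumerate}

\begin{theorem}\label{lower}
Under $(H_1)$ and $(H_2)$, we have $\Gl(\sigma)>0$ for all $\sigma>0$, and
\[
\liminf_{\sigma\downarrow0}\Gl(\sigma)/\sigma^2\ge\Lambda,\qquad \liminf_{\sigma\to\infty}\Gl(\sigma)\ge\Gn .
\]
\end{theorem}

We need two lemmas. Fix $h\in C^1[0,T]$ and $R>0$. Let $\tau^i$ be the first time at which $\int_0^th\,dW^i$ leaves $(-R,R)$, capped at $T$. For $\lambda\in[-1,1]$, set
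\[
\xi^i_t=\int_0^{t\wedge\tau^i}h\,dW^i,\qquad H^i_t=\int_0^{t\wedge\tau^i}h\,ds,\qquad
Z^i=\exp\Big(\lambda\xi^i_T-\frac{\lambda^2}2\int_0^{\tau^i}h^2ds\Big).
\]
Put $\bar H=\E H^1$ and $f=S^{-1}(k\bar H)$. As $R\to\infty$, both $H^1$ and $\bar H$ tend to $Ih$ in the norm $\|\cdot\|$. Since $P-\bar p=-KD$, identity \eqref{identity} gives $J_i=J^*+\E F^i$, where
\[
F^i=\frac c2|e^i|^2+c\ip{b}{e^i}-\ip{KD}{v^i}.
\]

\begin{lemma}\label{mimic}
For every admissible profile and every $i$,
\begin{equation}\label{IC}
-\epsilon_N\le\E\big[(Z^i-1)F^i\big]-\lambda\sigma c\,\E\big[Z^i\ip{kH^i}{e^i+b}\big]+\frac c2\lambda^2\sigma^2\,\E\big[Z^i|kH^i|^2\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{envelope}
Suppose that $\epsilon_N\to0$ and $G_N\to\Gamma<\infty$ along a subsequence. Then, along it,
\begin{equation}\label{env}
\limsup_N\Big|\,c\av\E\ip{b\xi^i}{e^i}+\sigma\ip{K\E D-\ell}{f}-\sigma c\av\E\ip{kH^i}{e^i}\Big|\le CR\,\Gamma,
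\end{equation}
where $C$ does not depend on $\sigma$, $h$, $R$ or the profiles.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Take a subsequence as in Lemma \ref{envelope}. The $\xi^i$ are independent, centered and bounded, so
$\av\E\ip{b\xi^i}{\bar e}=\E\ip{b\av\xi^i}{\bar e}\to0$. Also,
\[
\|b\xi^i\|^2\le\int_0^Tb(t)^2\int_0^th(s)^2ds\,dt=\int_0^Th^2B\,dt .
\]
The Cauchy--Schwarz inequality and the first relation in \eqref{coercive} now give
\[
\limsup_N\big|c\av\E\ip{b\xi^i}{e^i}\big|\le\Big(2c\,\Gamma\int_0^Th^2B\,dt\Big)^{1/2}.
\]
By the second relation in \eqref{coercive}, $E_N$ and $\|D\|$ are at most $C\sqrt\Gamma+o(1)$. Since $\ip{\ell}{f}=c\ip{b}{k\bar H}$, it follows from \eqref{env} that
\begin{equation}\label{master}
\sigma c\,\big|\ip{b}{k\bar H}\big|\le\Big(2c\,\Gamma\int_0^Th^2B\,dt\Big)^{1/2}+C_h\,\sigma\sqrt\Gamma+CR\,\Gamma ,
\end{equation}
with $C_h$ independent of $\sigma$ and of the profiles. By continuity, \eqref{master} also holds for $\Gamma=\Gl(\sigma)$.

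As $R\to\infty$, we have $\ip{b}{k\bar H}\to\ip{h}{A}$. Since $A\not\equiv0$, the left side of \eqref{master} is positive for suitable $h$ and $R$. Thus $\Gl(\sigma)>0$.

Next, suppose that $\Gl(\sigma)/\sigma^2\to x<\infty$ along a sequence $\sigma\downarrow0$. Divide \eqref{master} by $\sigma$, pass to this limit, and then let $R\to\infty$. We obtain
\[
x\int_0^Th^2B\,dt\ge\frac c2\ip{h}{A}^2\qquad\text{for all }h\in C^1[0,T].
\]
Letting $h$ tend to $A/B$ in $L^2(B\,dt)$ gives $x\ge\Lambda$.

Finally, let $\sigma\ge1$. Choose a self-enforcing sequence and a subsequence along which $G_N\to\Gamma_\sigma\le\Gl(\sigma)+1/\sigma$ and $\E D$ converges weakly to some $z_\sigma$. By \eqref{coercive} and the convexity of $\mathcal Q$,
\[
\mathcal Q(z_\sigma)\le\Gamma_\sigma\le\Gn+1 .
\]
So $|z_\sigma|$ and $\limsup_NE_N$ are bounded uniformly in $\sigma$. In the last average in \eqref{env}, replace $H^i$ by $\bar H$, and note that $c\av\E\ip{k\bar H}{e^i}=\ip{M\E D}{f}$. After division by $\sigma$, we get
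\[
\big|\ip{(M-K)z_\sigma+\ell}{f}\big|\le CR/\sigma+C\|H^1-\bar H\| .
\]
Let $z$ be a weak limit point of $z_\sigma$ as $\sigma\to\infty$. Passing to this limit and then letting $R\to\infty$ shows that $(M-K)z+\ell$ is orthogonal to $S^{-1}(k\,Ih)$ for every $h$. These functions are dense, so $z=\bar Q-\bar q$. Weak lower semicontinuity of $\mathcal Q$ yields $\liminf_{\sigma\to\infty}\Gamma_\sigma\ge\Gn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainA}]
If $G_N\to0$, then $E_N\to0$ and $\|D\|\to0$ by Lemma \ref{squares}. Since $\av\|v^i\|^2$ is bounded, $\av\E|F^i|\to0$. Average \eqref{IC} over $i$ with $\lambda=1$, and use $Z^i\le e^R$. This gives
\[
\liminf_N\epsilon_N\ge\E\Big[Z^1\Big(c\ip{\sigma kH^1}{b}-\frac c2|\sigma kH^1|^2\Big)\Big]
=\epsilon_*-\frac c2\,\E\big[Z^1|b-\sigma kH^1|^2\big].
\]
Under $Z^1\Pb$, the process $W^1$ is a Brownian motion with drift $h$ up to time $\tau^1$. Hence $\E[Z^1;\tau^1<T]\to0$ as $R\to\infty$, and the last expectation in the display tends to $|b-\sigma k\,Ih|^2$. Because $\sigma>0$, Lemma \ref{ops} lets us make this arbitrarily small. The second assertion is part of Lemma \ref{open}.
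\end{proof}

\section{The Matching Equilibria}
We now construct price-based equilibria with loss $(\Lambda+o(1))\sigma^2$. Again there are three steps.
\begin{enumerate}
\item We restrict each agent to schedules $v$ that meet the budget $\ip{\ell}{v}=\ip{\ell}{\bar q}$. Within this budget, private and social interests agree to first order.
\item An agent can escape any price by not trading, so we must also allow it to unplug for good. We show that for small noise this option has a negligible effect.
\item We enforce the restriction through the price. Agents announce their choices by short charging pulses. After a violation they create a price impact so large that the violator can do almost no better than unplug. They never need to identify the violator.
\end{enumerate}

\begin{definition}
Let $t_j=jT/n$. A scheme of order $n$ consists of a finite message set $\Sigma$ containing a symbol $\dagger$, and of a bounded rate $v[\mu]$ for each $\mu=(\mu_0,\dots,\mu_{n-1})\in\Sigma^n$. On $[t_j,t_{j+1})$, this rate depends only on $\mu_0,\dots,\mu_j$, and it is zero if one of them equals $\dagger$. A plan chooses each $\mu_j$ as a Borel function of the agent's own noise $W$ on $[0,t_j]$.

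An equilibrium of the scheme is a finite family of plans, with rates $v^{(a)}$ and positive weights $\pi_a$ summing to one, such that each plan minimizes $\E\,\cost(\cdot,W;p)$ over all plans to within $1/n$. Here $p=p^0-K\hat q$ and $\hat q=\sum_a\pi_a\E v^{(a)}$. Its loss is
\[
\mathcal G=\frac c2\sum_a\pi_a\|S(v^{(a)}-\bar q)+\sigma kW\|^2-\ip{K(\hat q-\bar q)}{\hat q-\bar q}.
\]
\end{definition}

The first two steps are contained in the following proposition, which is proved in Appendix \ref{appB}.

\begin{proposition}\label{budget}
For each $\delta\in(0,1)$ there are $\sigma_0,C_0>0$ with the following property. For every $\sigma\in[0,\sigma_0]$ there are schemes of arbitrarily large order, with rates bounded by $C_0$, that have an equilibrium with $\mathcal G\le(\Lambda+3\delta)\sigma^2$.
\end{proposition}

The third step applies to any scheme.

\begin{theorem}\label{implement}
Assume $(H_1)$ and $(H_2)$, and fix $\sigma\ge0$ and $C_0>0$. There are $C$ and $n_0$ with the following property. Suppose that a scheme of order $n\ge n_0$, with rates bounded by $C_0$, has an equilibrium with loss $\mathcal G$. Then there are admissible price-based profiles with
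\[
\limsup_N\epsilon_N\le Cn^{-1/2},\qquad \limsup_NG_N\le\mathcal G+C/n .
\]
\end{theorem}

\begin{proof}
Constants $C$ do not depend on $n$, $N$ or the scheme, and $o(1)$ refers to $N\to\infty$ with the scheme fixed. Assign the plans to the agents in proportions tending to $\pi_a$. Let $\mu^i$ be the planned messages of agent $i$, and let $\hat v^i=v[\mu^i]$. By independence, $\|\av\hat v^i-\hat q\|=o(1)$. Let $\mathcal V$ be the infimum of $\E\,\cost(\cdot,W;p)$ over plans.

\emph{Step 1: the strategies.} Set $d=n^{-3}$, with $n$ so large that $2d<T/n$, and fix an injection $\iota:\Sigma\to(0,1]$. As long as all earlier periods were regular, in the sense defined below, the period $[t_j,t_{j+1})$ has three phases.
\begin{enumerate}[label=(\alph*)]
\item \emph{Announcement.} The interval $[t_j,t_j+d)$ is cut into $N$ equal slots. Agent $i$ charges at rate $\iota(\mu^i_j)$ in slot $i$ and at rate zero in the other slots. The record $\tilde\mu^i_j$ is the message for which $NQ=\iota(\tilde\mu^i_j)$ a.e.\ in slot $i$. If there is no such message, the slot is unreadable and the record is $\dagger$.
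\item \emph{Objection.} On $[t_j+d,t_j+2d)$, agent $i$ charges at rate $n^2$ if $\tilde\mu^i_j\ne\mu^i_j$, and at rate zero otherwise.
\item \emph{Charging.} On the rest of the period, agent $i$ charges at rate $v[\tilde\mu^i]$.
\end{enumerate}
The period is \emph{regular} if all slots are readable, $Q=0$ a.e.\ in phase (b), and $Q=\av v[\tilde\mu^i]$ a.e.\ in phase (c). Let $\theta$ be the end of the first irregular period, or $T$ if there is none. After $\theta$, every agent charges at the rate $y$ given by
\[
y_t=\frac N{N-1}\Big(\hat q(t)-\Pi_t-\frac{\Pi'_t}\alpha\Big),\qquad
\Pi_t=n(T+1-t)V_{t-d},\qquad
V_t=\int_\theta^{t\vee\theta}\big(NQ_s-(N-1)y_s\big)ds .
\]
Because of the delay $d$, these relations define $y$ recursively from $Q$. They give price-based strategies, for any partition of mesh at most $d$ that contains the endpoints of all phases.

\emph{Step 2: no deviation.} If nobody deviates, all periods are regular. Then $v^i-\hat v^i$ is bounded and is supported on a set of measure $2nd$, so $\|v^i-\hat v^i\|\le C/n$. Using \eqref{loss} for the second bound, we obtain
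\begin{equation}\label{onpath}
J_i\le\mathcal V+C/n+o(1),\qquad G_N\le\mathcal G+C/n+o(1).
\end{equation}

\emph{Step 3: the price after a deviation.} Suppose that agent $i$ uses $v\in\mathcal A$. Then $V_t=\int_\theta^{t\vee\theta}v\,ds$, and all rates lie in $\mathcal A$. Since $K(\Pi+\Pi'/\alpha)=\Pi$,
\[
P=p+\Pi+\mathcal R,\qquad \mathcal R=-K\Big((Q-\hat q)\one_{[0,\theta)}+\frac vN\one_{[\theta,T]}\Big).
\]
Integration by parts and the bound $|V-V_{\cdot-d}|\le d|v|$ give
\begin{equation}\label{impact}
\ip{\Pi}{v}\ge\frac n2\big(V_T^2+|V|^2\big)-\frac{T+1}{n^2}|v|^2 .
\end{equation}
The operator $K$ is bounded from $L^1$ to $L^\infty$. An objection has volume $n^2d=1/n$, and each agent objects at most $n$ times. Hence $|\mathcal R|\le C(1+|v|/N)$. For large $n$ and $N$ it follows that $\cost(v,W^i;P)\ge\frac c4|v|^2-C$. In view of \eqref{onpath}, we need only consider deviations with $\|v\|\le C$.

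Let $\Omega_0$ be the event that another agent objects in a regular period. On $\Omega_0$ the deviator has cancelled an objection, so $|v|^2\ge n^4d=n$. Thus $\Pb(\Omega_0)\le C/n$.

Let $\mathcal N\subset[0,\theta)$ be the union of the phases (a) and (b) and of the irregular period, if there is one. Its measure is at most $C/n$. Outside $\Omega_0$, the other agents have correct records in all regular periods, so they use their planned rates on $[0,\theta)\setminus\mathcal N$, and each objects at most once. Therefore, outside $\Omega_0$,
\[
|\mathcal R|\le C\Big|\frac1N\sum_{j\ne i}\hat v^j-\hat q\Big|+\frac Cn+\frac{C|v|}N .
\]
Combining the two bounds on $\mathcal R$, we find that, uniformly in the deviation,
\begin{equation}\label{remainder}
\|\mathcal R\|\le Cn^{-1/2}+o(1).
\end{equation}

\emph{Step 4: comparison with unplugging.} Let $\nu_j=\tilde\mu^i_j$ if $t_j<\theta$, and $\nu_j=\dagger$ otherwise. Put $\tilde v=v[\nu]$. By the definition of a regular period, $v=\tilde v$ a.e.\ on $[0,\theta)\setminus\mathcal N$. After $\theta$ we have $\tilde v=0$ and $v=V'$.

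The function $\cost(\cdot,W^i;p)$ is convex. Its gradient at $\tilde v$ is $c\tilde v+\psi$, where
\[
\psi(t)=p(t)+\eta\int_t^T(\tilde X_s-\kappa)\,ds+\gamma(\tilde X_T-\zeta),\qquad \tilde X=x_0+I\tilde v+\sigma W^i .
\]
Both $\psi$ and $\psi'$ are bounded by $CW^*$, where $W^*=1+\sup_{t\le T}|W^i_t|$. We use the Cauchy--Schwarz inequality on $\mathcal N$ and integrate by parts on $[\theta,T]$ to get
\[
\cost(v,W^i;p)\ge\cost(\tilde v,W^i;p)-CW^*n^{-1/2}(1+|v|)-CW^*\big(V_T^2+|V|^2\big)^{1/2}.
\]
The last term and the first term on the right of \eqref{impact} have sum at least $-C(W^*)^2/n$. Together with \eqref{remainder}, this gives
\begin{equation}\label{compare}
\E\,\cost(v,W^i;P)\ge\E\,\cost(\tilde v,W^i;p)-Cn^{-1/2}-o(1).
\end{equation}

\emph{Step 5: extra information is of little use.} The message $\nu_j$ is $\mathcal F_{t_j+d}$-measurable, so $\nu$ need not be a plan. The process $W'_t=W^i_{t+d}-W^i_d$ is a Brownian motion for $(\mathcal F_{t+d})$, and $\E(W'_t-W^i_t)^2\le4d$. Since $\tilde v$ is bounded, replacing $W^i$ by $W'$ changes $\E\,\cost(\tilde v,W^i;p)$ by at most $C\sqrt d$.

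Starting from $\varphi_n(\mu)=\cost(v[\mu],W';p)$, define backwards
\[
\varphi_j(\mu_0,\dots,\mu_{j-1})=\min_{\mu_j\in\Sigma}\E\big[\varphi_{j+1}(\mu_0,\dots,\mu_j)\mid\mathcal F_{t_j+d}\big].
\]
By independence of increments, these conditional expectations are Borel functions of $W'|_{[0,t_j]}$. The minimizers therefore form a plan based on $W'$, whose cost is $\varphi_0$. Moreover, $\varphi_j(\nu_0,\dots,\nu_{j-1})$ is a submartingale. Hence $\E\,\cost(\tilde v,W';p)\ge\varphi_0\ge\mathcal V$.

By \eqref{compare}, every deviation thus costs at least $\mathcal V-Cn^{-1/2}-o(1)$. Comparison with \eqref{onpath} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainB}]
Fix $\delta$ and $\sigma\le\sigma_0$. Apply Theorem \ref{implement} to the schemes of Proposition \ref{budget}, and let their order tend to infinity sufficiently slowly with $N$. The resulting sequence is self-enforcing and price-based, and it shows that $\Gu(\sigma)\le(\Lambda+3\delta)\sigma^2$. Hence $\Gu(0)=0$ and $\limsup_{\sigma\downarrow0}\Gu(\sigma)/\sigma^2\le\Lambda$. The remaining assertions follow from Theorem \ref{lower} and the inequalities $0\le\Gl\le\Gu\le\Gn$.
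\end{proof}

\section{Conclusion}
For identical vehicles with private noisy batteries, under $(H_1)$ and $(H_2)$, no sequence of profiles has both of the properties established by \citet{BLW}. If asymptotic optimality is required, the Nash error of their cooperative strategies cannot be improved in the limit. If a vanishing Nash error is required, the loss of their non-cooperative strategies can be reduced to $(\Lambda+o(1))\sigma^2$ for small noise and no further, while the possible improvement vanishes for large noise.

The lower bounds cover all admissible profiles. The construction uses exact observation of the price and the absence of a bound on charging rates, and we do not claim that its threats are subgame perfect. The exact least loss at intermediate noise levels remains open.

\appendix
\section{Proofs of Auxiliary Lemmas}\label{appA}

\begin{proof}[Proof of Lemma \ref{ops}]
Backwards in time, $k$ moves monotonically from $\gamma/c$ towards $\sqrt{\eta/c}$. This gives existence and positivity. With $Y=If$, integration by parts gives
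\[
c|Sf|^2=c|f|^2+c\int_0^T(k^2-k')Y^2dt+ck(T)Y_T^2=c|f|^2+\eta|Y|^2+\gamma Y_T^2 .
\]
Young's inequality gives $|Kf|\le|f|$. The inverse of $S$ is
\[
(S^{-1}f)(t)=f(t)-k(t)\int_0^te^{-\int_s^tk}f(s)\,ds .
\]
If $f$ is orthogonal to all $k\,Ih$, then $\int_t^Tkf\,ds=0$ for all $t$, so $f=0$. Since $c>2$, the form $\mathcal Q$ and both operators in \eqref{means} are coercive, and the Lax--Milgram lemma applies.

Let $(y_1,y_2,y_3,y_4)=(I\bar q,I^*I\bar q,K\bar q,K^*\bar q)$. Then
\[
c\bar q=-g-\eta y_2-\gamma y_1(T)+y_3+y_4,\qquad
y'=\big(\bar q,\,-y_1,\,\alpha(\bar q-y_3),\,\alpha(y_4-\bar q)\big).
\]
This is a linear system with constant coefficients and analytic forcing, so $\bar q$ is analytic. It is nonzero by $(H_2)$, and so it vanishes on no interval. The relation $cb+cA=\ell$ shows that $b$ is continuous. If $b=0$ on $[t,T]$, then $\ell=0$ and $\bar q=\ell-\ell'/\alpha=0$ there, which is impossible.

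Thus $\epsilon_*>0$ and $A\not\equiv0$. Since $A(t)^2/B(t)\le\int_t^Tk^2ds$, we get $0<\Lambda<\infty$. Finally, $(M-K)(\bar Q-\bar q)=-\ell\ne0$, so $\Gn>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{squares}]
Drop the index $i$ and put $Y=Iv$. Expanding the cost gives
\[
\cost(v,W;p)=\cost(0,W;0)+\frac c2|Sv|^2+\ip{g-p^0+p}{v}+\sigma\big(\eta\ip{Y}{W}+\gamma Y_TW_T\big).
\]
It\^o's formula for $ckYW$ shows that $\E[\eta\ip{Y}{W}+\gamma Y_TW_T]=c\,\E\ip{Sv}{kW}$. By \eqref{means}, we have $g-p^0+\bar p=\ell-M\bar q=cS^*(b-S\bar q)$. Hence the two sides of \eqref{identity} have the same terms in $v$ and $p$, and the remaining constant defines $J^*$.

Now take $p=P=\bar p-KD$ and average over $i$. We have $\bar e=SD+\sigma k\av W^i$, so $c\,\E\ip{b}{\bar e}=\E\ip{\bar q}{KD}$. Therefore
\[
J_{soc}-J^*=\frac c2E_N^2-\E\ip{KD}{D}.
\]
Let $r_N=\sigma\|k\av W^i\|=O(N^{-1/2})$. Then $\|D\|\le\|SD\|\le E_N+r_N$, and
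\[
J_{soc}-J^*\ge\frac c2E_N^2-(E_N+r_N)^2\ge-\frac{c}{c-2}r_N^2 .
\]
The choice $e^i=0$ gives $J_{soc}-J^*\le r_N^2$. Thus $\inf J_{soc}=J^*+O(1/N)$, which proves \eqref{loss}. The last display also shows that $E_N$ is bounded when $G_N$ is, and it gives the inequality in \eqref{coercive}. The equality in \eqref{coercive} follows from $E_N^2=\av\|e^i-\bar e\|^2+\|\bar e\|^2$ and $\|\bar e-SD\|=r_N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{open}]
Here $e^i=Sz$ and $\|D-z\|\to0$, so \eqref{loss} gives $G_N\to\mathcal Q(z)$. The other agents do not react when agent $i$ switches to $v^i+u$. By \eqref{identity}, its cost changes by
\[
\E\Big[\frac12\ip{u}{Mu}+\ip{r}{u}-\ip{K(D-z)}{u}-\frac1N\ip{Ku}{v^i+u}\Big].
\]
The last two terms contribute $o(1)(1+\|u\|^2)$, uniformly in $u$. Hence the infimum over $u$ tends to $-\frac12\ip{r}{M^{-1}r}$. For $z=0$, we have $\frac12\ip{\ell}{M^{-1}\ell}=\frac c2|b|^2$. By \eqref{means}, $r=0$ exactly when $z=\bar Q-\bar q$.

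By \eqref{identity}, the best response to a deterministic price $p$ is $\check v^i-M^{-1}(p-\bar p+\ell)$, and its mean is $-M^{-1}(g-p^0+p)$. The two profiles of \citet{BLW} are the best responses to $p^0-Kq-K^*q$ and to $p^0-Kq$, respectively, where $q$ is required to equal the mean response. These two consistency conditions are \eqref{means}, which identifies the profiles.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mimic}]
Since $\int_0^th\,dw=h(t)w_t-\int_0^th'w\,ds$, we have $\tau^i=\tau(W^i)$ for a stopping rule $\tau$ defined on all continuous paths starting at zero. Define the non-anticipating map
\[
\Theta(w)_t=w_t+\lambda\int_0^{t\wedge\tau(w+\lambda Ih)}h\,ds .
\]
Let agent $i$ use its strategy with $\Theta(W^i)$ in place of $W^i$. If $\boldsymbol v(U,W^i,W^{-i})$ is the original outcome, the new one is $\boldsymbol v(U,\Theta(W^i),W^{-i})$.

Put $W'=W^i-\lambda H^i$. The path $W'+\lambda Ih$ agrees with $W^i$ up to time $\tau^i$, so $\Theta(W')=W^i$. By Girsanov's theorem, the law of $(U,W',W^{-i})$ under $Z^i\Pb$ is the law of $(U,W^i,W^{-i})$ under $\Pb$. Consequently, the joint law of the new outcome and of $W^i$ under $\Pb$ equals the joint law of the original outcome and of $W'$ under $Z^i\Pb$.

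Since $Z^i$ is bounded, the new outcome lies in $\mathcal A^N$. By \eqref{identity}, the new cost of agent $i$ is
\[
J^*+\E\Big[Z^i\Big(\frac c2|e^i-\lambda\sigma kH^i|^2+c\ip{b}{e^i-\lambda\sigma kH^i}-\ip{KD}{v^i}\Big)\Big].
\]
This is at least $J^*+\E F^i-\epsilon_N$, and expanding the square gives \eqref{IC}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{envelope}]
By Lemma \ref{squares}, $E_N$ and $\av\E|F^i|$ are bounded. For fixed $h$ and $R$, we have $Z^i=1+\lambda\xi^i_T+O(\lambda^2)$ with a deterministic error bound. Average \eqref{IC} over $i$, let $N\to\infty$, divide by $|\lambda|$, and let $\lambda\to0$ from each side. This gives
\begin{equation}\label{foc}
\av\E\big[\xi^i_TF^i\big]-\sigma c\av\E\ip{kH^i}{e^i}-\sigma\ip{\ell}{f}\longrightarrow0 .
\end{equation}
Write
\[
F^i=c\ip{b}{e^i}-\ip{KD}{\check v^i}+\Big(\frac c2|e^i|^2-\ip{KD}{S^{-1}e^i}\Big).
\]
Since $|\xi^i_T|\le R$, the bracket contributes at most $CR(E_N^2+E_N\|D\|)\le CR\,\Gamma+o(1)$ to \eqref{foc} in absolute value. Since $\xi^i$ is an $\mathbb F$-martingale and $e^i$ is adapted, $\E[\xi^i_T\ip{b}{e^i}]=\E\ip{b\xi^i}{e^i}$.

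Finally, the $\xi^i_T\check v^i$ are independent, identically distributed and square-integrable elements of $L^2[0,T]$. Their mean is $-\sigma f$, because $\E\xi^i_T=0$ and $\E[\xi^i_TW^i_t]=\bar H_t$. As $\|D\|$ is bounded,
\[
-\av\E\big[\xi^i_T\ip{KD}{\check v^i}\big]=-\E\ip{KD}{\av\xi^i_T\check v^i}=\sigma\ip{K\E D}{f}+o(1).
\]
Substitution into \eqref{foc} gives \eqref{env}.
\end{proof}

\section{Proof of the Auxiliary Proposition}\label{appB}

\begin{proof}[Proof of Proposition \ref{budget}]
\emph{Step 1: adjustments that respect the budget.} For $s<T$, let
\[
\phi_s=S^{-1}\Big[\one_{[s,T]}\Big(\frac{A(s)}{B(s)}\,b-k\Big)\Big].
\]
This function is bounded and vanishes before $s$. It satisfies $\ip{\ell}{\phi_s}=c\ip{b}{S\phi_s}=0$. Given an integer $m$ and an odd function $\chi$, put
\[
s_j=jT/m,\qquad \chi_j=\chi(W_{s_j}-W_{s_{j-1}}),\qquad u^\circ=\sum_{j=1}^{m-1}\chi_j\phi_{s_j}.
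\]
Then, for $t<T$,
\[
(Su^\circ+kW)_t=k(t)\Big(W_t-\sum_{0<s_j\le t}\chi_j\Big)+b(t)\sum_{0<s_j\le t}\frac{A(s_j)}{B(s_j)}\chi_j .
\]
If $\chi$ is the identity, the first term has norm $O(m^{-1/2})$. The second has squared norm $\frac Tm\sum_jA(s_j)^2/B(s_j)$, which is a Riemann sum of a bounded continuous function and tends to $2\Lambda/c$. We can therefore fix $m$, and then an odd Borel function $\chi$ with finite range, so that
\begin{equation}\label{candidate}
\frac c2\|Su^\circ+kW\|^2\le\Lambda+\delta,\qquad \E u^\circ=0 .
\end{equation}

Let $n$ be a multiple of $m$ and let $\Sigma=\chi(\mathbb R)\cup\{\dagger\}$. Note that $0\in\Sigma$. Given $\mu\in\Sigma^n$, let $\rho$ be the first $t_j$ with $\mu_j=\dagger$, or $T$ if there is none. Define
\[
v[\mu]=(\bar q+\sigma u)\one_{[0,\rho)},\qquad u=\sum_{j:\ t_j\in\{s_1,\dots,s_{m-1}\},\ t_j<\rho}\mu_j\phi_{t_j}.
\]
For $\sigma\le1$, both $u$ and $v[\mu]$ are bounded independently of $n$ and $\sigma$. The rate $\bar q+\sigma u^\circ$ comes from a plan. Below, constants may depend on $\delta$, but not on $n$ or $\sigma$.

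\emph{Step 2: unplugging.} Write $\Delta=v[\mu]-\bar q$ and $\omega(t)=1-e^{-\alpha(T-t)}$. On $[\rho,T]$, the function $\ell=K^*\bar q$ depends only on the values of $\bar q$ on that interval, and there $\bar q=-\Delta$. Young's inequality therefore gives $|\ell\one_{[\rho,T]}|\le\omega(\rho)|\Delta|$. Since $\ip{\ell}{u}=0$,
\begin{equation}\label{exit}
|\ip{\ell}{\Delta}|=\big|\ip{\ell\one_{[\rho,T]}}{\bar q+\sigma u}\big|\le\omega(\rho)\,|\Delta|\,(|\Delta|+C\sigma).
\end{equation}
By \eqref{identity}, the cost of a plan at the price $\bar p-Kz$ equals, up to a term that does not depend on the plan,
\[
\mathcal J_z=\E Y_z,\qquad Y_z=\frac c2|e|^2+\ip{\ell-Kz}{\Delta},\qquad e=S\Delta+\sigma kW .
\]
If $\sigma=0$, then \eqref{exit} gives $Y_0\ge(\frac c2-1)|\Delta|^2\ge0$. Never unplugging is then an equilibrium with $\mathcal G=0$. From now on, let $0<\sigma\le\delta$ and $n\ge\sigma^{-3}$.

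Put $R_0^2=2(\Lambda+3)/(c-2)$ and $\mathbb B=\{z:|z|\le R_0\sigma\}$. For $z\in\mathbb B$, inequality \eqref{exit} gives
\[
Y_z\ge\frac{c-2}4|\Delta|^2-C\sigma^2(1+|W|^2).
\]
On $\{\rho=T\}$, we also have $|\Delta|\le C\sigma$ and $Y_z\le C\sigma^2(1+|W|^2)$.

Consider a plan that is $1/n$-optimal for $\mathcal J_z$, with $z\in\mathbb B$. Fix $t\le T$. On the event $\{\rho<t\}$, replace the first $\dagger$ and all later messages by $0$. This gives another plan, and comparing the two yields
\[
\E\big[|\Delta|^2;\rho<t\big]\le C\sigma^2\,\Pb(\rho<t)^{1/2}+C\sigma^3 .
\]
Taking $t=T$ shows that $\|\Delta\|^2\le C\sigma^2$. For $t<T$, Lemma \ref{ops} gives $|\Delta|\ge|\bar q\one_{[t,T]}|>0$ on $\{\rho<t\}$, so $\Pb(\rho<t)\le C_t\sigma^2$. Splitting \eqref{exit} according to whether $\rho<t$, we obtain
\[
\E|\ip{\ell}{\Delta}|\le C\omega(t)\sigma^2+C_t\sigma^3 .
\]
Choose $t$ close to $T$, and then $\sigma_0\le\delta$, so that this is at most $\delta\sigma^2$ for $\sigma\le\sigma_0$.

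By \eqref{candidate}, the plan with rate $\bar q+\sigma u^\circ$ has $\mathcal J_z\le(\Lambda+\delta)\sigma^2$. Hence every $1/n$-optimal plan satisfies
\begin{equation}\label{key}
\frac c2\|e\|^2-\ip{Kz}{\E\Delta}\le(\Lambda+3\delta)\sigma^2 .
\end{equation}
Since $|\E\Delta|\le|S\E\Delta|\le\|e\|$, the number $x=|\E\Delta|/\sigma$ satisfies $\frac c2x^2-R_0x\le\Lambda+3$. This forces $x\le R_0$, that is, $\E\Delta\in\mathbb B$.

\emph{Step 3: consistency.} The operator $K$ is compact, and $|\mathcal J_z-\mathcal J_{z'}|\le C|Kz-Kz'|$ uniformly over plans. Choose finitely many $z_a\in\mathbb B$ so that, for every $z\in\mathbb B$, this bound is less than $1/(4n)$ for some $z'=z_a$. Choose plans $v^{(a)}$ that are $1/(4n)$-optimal for $\mathcal J_{z_a}$. The continuous functions
\[
z\longmapsto\Big(\frac1n+\inf_{\text{plans}}\mathcal J_z-\mathcal J_z(v^{(a)})\Big)^+
\]
then have a positive sum on $\mathbb B$. Normalize them to obtain weights $\pi_a(z)$.

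By Step 2, the points $\E v^{(a)}-\bar q$ lie in $\mathbb B$. The map $z\mapsto\sum_a\pi_a(z)(\E v^{(a)}-\bar q)$ sends their convex hull continuously into itself, so Brouwer's theorem gives a fixed point $z$. The plans with $\pi_a(z)>0$ are $1/n$-optimal for $\mathcal J_z$, and they form an equilibrium with $\hat q=\bar q+z$. Averaging \eqref{key} with these weights gives $\mathcal G\le(\Lambda+3\delta)\sigma^2$.
\end{proof}

\end{document}
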